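# Scale-free adaptive planning for stochastic dynamics & games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning under a fixed budget when the transitions are random, the simulator can only be restarted from the initial state, and the scales of the rewards and of the noise are unknown. Adaptive planners for random transitions rely on confidence widths that encode these scales, while the scale-free planner PlaTγPOOS of Bartlett, Gabillon, Healey and Valko needs deterministic dynamics. We introduce ECHIDNA, a polynomial-time planner for Markov decision processes and turn-based stochastic games that uses no confidence width. Our main result is an oracle inequality: a single run competes with *every* valid width that depends on depth and visit count, combined with the *best* exploration policy for that width. In discounted problems with bounded branching, the overhead is polylogarithmic. As a consequence, the polynomial rates of deterministic planning extend to stochastic dynamics and to games, with adaptation to an unknown range and variance. On each discounted MDP, ECHIDNA is also as accurate as the best Bernstein-type certificate obtainable by an explorer who knows the MDP, up to a polylogarithmic factor in the budget.

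## 1 Introduction

We consider a learner who may call a simulator $n$ times and must then recommend how to act from a given state. Rewards and transitions are both random, and some decisions may belong to an opponent. The learner works under the *reset condition*: it can restart from the initial state but cannot jump to any other state. Its goal is a small simple regret.

The usual approach is optimism, as in UCT (Kocsis & Szepesvári, 2006). Guarantees are known for deterministic systems (Hren & Munos, 2008), open-loop planning (OLOP; Bubeck & Munos, 2010) and known transition probabilities (Buşoniu & Munos, 2012). For unknown transitions there are StOP (Szörényi et al., 2014), the elimination-based TrailBlazer (Grill et al., 2016) and MDP-GapE (Jonsson et al., 2020). All of these must be told how wrong an estimate can be. A width that is too small voids the guarantee, and one that is too large wastes the budget.

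Bartlett et al. (2019a), building on Bartlett et al. (2019b), showed that this input is unnecessary when the dynamics are deterministic. Their algorithm PlaTγPOOS ranks action sequences and spends more on the better ranked ones. With random transitions, a plan is a subtree and the learner cannot choose which node it visits. This raises the question of whether confidence widths are needed for adaptive planning in general. We show that widths depending on depth and visit count are not.

**Our contributions** We introduce ECHIDNA (Exploring CHance hIstories by Designs, with No A priori) and prove that it

- satisfies an oracle inequality over all valid widths and all exploration policies, in MDPs and in games (Theorem 1);
- has simple regret $\tilde O(\sigma/\sqrt n+b/n+\nu n^{-\log(1/\rho)/\log\kappa})$ in discounted problems, without knowing any of these parameters (Theorem 2);
- matches the best Bernstein-type certificate on every discounted MDP with bounded branching, up to a polylogarithmic factor in the budget (Theorem 3).

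To our knowledge, the rate of Theorem 2 was not available under the reset condition even with known ranges.

Several ingredients have precedents. Jamieson & Talwalkar (2016) showed that sequential halving (Karnin et al., 2013) adapts to an unknown error envelope in bandits, which is the depth-one ancestor of Theorem 1. DIRECT (Jones et al., 1993) handles all values of an unknown scale at once. Exploration by optimal designs and flows is used, with known ranges and fixed confidence, by Wagenmaker & Jamieson (2022), Tirinzoni et al. (2022) and Al-Marjani et al. (2023). Trusting a state only after enough visits goes back to Kearns & Singh (2002). Our benchmark has the offset min-max form of Foster et al. (2021).

## 2 Background

### 2.1 The planning tree

The nodes $s$ of the planning tree are histories of states and actions. They have depths $0,\dots,H$, and the root is $s_0$. Each node of depth $h<H$ belongs to one of two players, Max or Min, and has $K$ *edges* $e=(s,a)$ of depth $h(e)=h$. In an MDP, all nodes belong to Max.

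Calling an edge returns a reward $Y$ and a child $s'\sim P(\cdot|e)$, independently of earlier calls. The mean rewards $r(e)$ are bounded, and any discount is included in $Y$. An edge has countably many children, each of positive probability.

Let $v=0$ at depth $H$ and $q(e)=r(e)+\sum_{s'}P(s'|e)v(s')$. Let $v(s)$ be the maximum or the minimum of $q(s,a)$ over $a$, according to the owner of $s$, and let $v^\star=v(s_0)$. The *gap* of $e=(s,a)$ is $\Delta(e)=|v(s)-q(e)|$, and an action is optimal if its gap is zero. We write $G(s)$ for the sum of the gaps on the path to $s$.

A policy $\pi$ gives a distribution over actions at every node of both players. We write $d^\pi(s)$ and $d^\pi(e)$ for its visit probabilities. Any mixture of policies has the visit probabilities of a single policy. The *loss* of $\pi$ is
$$L(\pi)=\sum_e d^\pi(e)\Delta(e)=L_{\max}(\pi)+L_{\min}(\pi),$$
where the two terms collect the edges of each player. By telescoping, the expected return of $\pi$ is
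$$V^\pi=v^\star-L_{\max}(\pi)+L_{\min}(\pi).\tag{1}$$

### 2.2 Planning under a finite budget

The learner runs episodes from the root, with at most $n$ calls in total. It outputs a policy $\hat\pi$ and a number $\hat v$. The *simple regret* $r_n$ is the most that either player can lose, relative to $v^\star$, by following $\hat\pi$ against an arbitrary opponent. In an MDP it equals $v^\star-V^{\hat\pi}$. It is always at least the gap of the recommended first action. We bound
$$\mathrm{err}_n=\max\{r_n,\ |\hat v-v^\star|\}.$$

### 2.3 Discounted problems

Theorems 2 and 3 concern infinite trees with a known discount factor $\gamma$.

**Assumption 1.** There are unknown $\nu>0$, $\rho\in(0,\gamma]$, $\sigma\in[0,\nu]$ and $B$ such that every edge of depth $h$ has at most $B$ children and satisfies
$$|Y|\le(1-\rho)\nu\rho^h,\qquad \operatorname{Var}\big(Y+v(s')\big)\le\sigma^2\rho^{2h}.$$
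We set $b=\nu$. If $B=1$, then $b$ may instead be any number in $[0,\nu]$ with $|Y-r(e)|\le b\rho^h$.

If the undiscounted rewards are bounded by $R$, the two inequalities hold with $\rho=\gamma$ and $\sigma=\nu=R/(1-\gamma)$.

**Definition 1.** A number $\kappa>1$ is a *branching factor*, with constant $c_0\ge1$, if for every $h$ at most $c_0\kappa^h$ nodes of depth $h$ have $G(s)\le3\nu\rho^h$.

For a deterministic MDP, this is the count behind $\kappa^v(\nu,\rho)$ in Bartlett et al. (2019a). It never exceeds $(BK)^h$.

## 3 Optimism vs. ranking

We first describe what perfectly tuned optimism can achieve.

**Definition 2.** A *width* is a family $\beta=(\beta_h)_{h<H}$ of nonincreasing functions from $\{0,1,\dots\}$ to $[0,\infty)$ such that $\beta_h(0)$ is nonincreasing in $h$. We put $\beta_H=0$ and $\beta_h(x)=\beta_h(\lfloor x\rfloor)$. The *oracle error* with $m$ episodes is
$$\Phi(\beta,m)=\inf_\mu\ \sup_\pi\ \Big[\sum_e d^\pi(e)\,\beta_{h(e)}\big(m\,d^\mu(e)\big)-L(\pi)\Big].$$

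Suppose that we explore an MDP for $m$ episodes with a policy $\mu$, and add to each mean reward the width at the expected visit count. By (1), the supremum is the amount by which the resulting optimistic value exceeds $v^\star$. The infimum chooses $\mu$ with full knowledge of the MDP and of $\beta$.

There are three obstacles to competing with $\Phi$ without knowing $\beta$.

First, nodes have no natural ranking. A likely node behind a doubtful action competes with an unlikely node behind a good action, and the exchange rate between probability and reward is the unknown scale. We therefore fix a tolerated *probability* of reaching undersampled edges and solve for the exchange rate. A probability has no unit, so it can be placed on a short grid.

Second, a width is an arbitrary function of depth and count, and there are too many to try in turn. However, a width is bounded by a sum of step functions, one for each depth and each dyadic count. We explore for each step function separately, in a way that works for all of its possible heights.

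Third, the exploration is guided by estimated gaps of unknown accuracy. We show that one sweep over the depths halves the excess over the oracle error, whatever its current size, and we repeat the sweep.

## 4 Stochastic dynamics, stochastic rewards

ECHIDNA uses an integer $\ell>\log_2(n+1)$, which sets the confidence level and the relative precision. Let
$$\Lambda=7H^2\ell,\qquad m=\Big\lfloor\frac{n}{64H^2\ell^4}\Big\rfloor,\qquad C=5000H^3\ell,$$
and assume $m\ge1$. The constant $C$ appears only in the analysis. In discounted problems we always take $\ell=\lceil\log_2^2n\rceil$ and $H=\lceil\ell/(1-\gamma)\rceil$, so that the only inputs are $n$ and $\gamma$.

A node is *open* if it is the root or has been reached at least $\Lambda$ times. An edge is open if it leaves an open node. Only open edges are ever called, so the open nodes form a subtree.

Let $N(e)$ be the number of calls to $e$. Let $\hat r(e)$ be the empirical mean reward and $\hat P(\cdot|e)$ the empirical transition law, both zero if $N(e)=0$. On the open tree, set
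$$\hat q(e)=\hat r(e)+\sum_{s'\text{ open}}\hat P(s'|e)\hat v(s'),$$
where $\hat v$ and $\hat\Delta$ are obtained from $\hat q$ as $v$ and $\Delta$ are from $q$. Let $\hat d^\pi$ be the visit probabilities under $\hat P$, and let $\hat L(\pi)=\sum_{e\text{ open}}\hat d^\pi(e)\hat\Delta(e)$.

For a depth $h$ and a count level $k$, the mass of $\pi$ left uncovered by $\mu$ is
$$U_{h,k}(\mu,\pi)=\sum_{e\text{ open},\ h(e)=h}\hat d^\pi(e)\,u_k^\mu(e),\qquad u^\mu_k(e)=\big(1-2^{1-k}m\,\hat d^\mu(e)\big)_+ .$$
For a tolerance $p$, the *design problem* $\mathsf D(h,k,p)$ is
$$\min_{\theta\ge0,\ \mu}\ \theta\qquad\text{subject to}\qquad U_{h,k}(\mu,\pi)\le p+\theta\hat L(\pi)\quad\text{for all }\pi .$$
In words, only policies that look bad may be left uncovered, and we make this requirement as strict as the budget allows. Appendix A writes the problem as a linear program of size $O(Kn)$.

> **Input:** $n$, $H$, $\ell$
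>
> **Repeat** $\ell$ times (each repetition is a *sweep*):
>
> &emsp;**For** $h=0,\dots,H-1$ (*step* $h$):
>
> &emsp;&emsp;**Design.** Solve $\mathsf D(h,k,p)$ for all $k\in\{0,\dots,\ell-1\}$ and $p\in\{1,2^{-1},\dots,2^{1-\ell}\}$, skipping infeasible problems.
>
> &emsp;&emsp;**Exploration.** Run each solution $\mu$ for a *batch* of $64\ell m$ episodes. End an episode after its call at depth $h$, or at a node that was not open when the step began.
>
> **Output:** $\hat v(s_0)$, and a policy $\hat\pi$ that plays an action with $\hat\Delta=0$ at open nodes and is arbitrary elsewhere.

*Figure 1. The ECHIDNA algorithm.*

Multiplying all rewards by a positive constant rescales $\theta$ and leaves the set of optimal designs unchanged. The algorithm is therefore exactly scale-free.

### 4.1 Analysis of ECHIDNA

Define the one-step error and the unopened mass of an edge by
$$\zeta(e)=\hat r(e)+\sum_{s'\text{ open}}\hat P(s'|e)v(s')-q(e),\qquad \omega(e)=\sum_{s'\text{ not open}}P(s'|e).$$

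**Definition 3.** A width is *valid* for a run if, at all times and for every edge $e$ of every depth $h$,
$$|\zeta(e)|\le\beta_h(N(e)),\qquad \omega(e)\,\beta_{h+1}(0)\le\beta_h(N(e)).$$

The first condition is the usual confidence statement. For an edge that has never been called, it reads $|q(e)|\le\beta_h(0)$. The second accounts for children that have been seen too rarely.

Given a valid width, we track the potential
$$W=\sup_\pi\,[32H\,S(\pi)-L(\pi)],\qquad S(\pi)=\sum_ed^\pi(e)\beta_{h(e)}(N(e)),$$
where the sum includes the edges that are not open. The potential is nonnegative and never increases. The next two lemmas hold on an event $\xi$, defined in Appendix B, which does not depend on $\beta$.

**Lemma 1.** On $\xi$, for any valid width and at any time:

(a) $\hat L(\pi)\le3L(\pi)+W$ for all $\pi$;

(b) $L(\pi)\le3\hat L(\pi)+W$ if $\pi$ plays optimally at the nodes that are not open;

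(c) the output computed from the current data has error at most $W$.

**Lemma 2.** On $\xi$, for any valid width and any $\varepsilon>\Phi(C\beta,m)$, a sweep that starts with potential $W$ ends with potential at most
$$\tfrac12(W+\varepsilon)+256H^3\ell\,2^{-\ell}\beta_0(0).$$

Lemma 1 says that estimated losses are correct up to a constant factor and an additive $W$. Lemma 2 says that this accuracy is enough to halve $W$ until it reaches the oracle error. Together they give our main result.

**Theorem 1 (Oracle inequality).** In any planning tree, with probability at least $1-4n^3\exp(-\ell)$, simultaneously for all widths $\beta$ that are valid for the run,
$$\mathrm{err}_n\ \le\ \Phi(C\beta,m)+C\,2^{-\ell}\beta_0(0).$$
The same holds if $\hat r$ is any other estimator, and whether or not the observed rewards have mean $r(e)$.

We now specialize to discounted problems. The notation $\tilde O$ hides a constant and a power of $\log n$ that depend only on $K,B,\rho,\gamma,\kappa,c_0$.

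**Theorem 2 (Rates).** In any MDP or game that satisfies Assumption 1 and has branching factor $\kappa$,
$$\mathbb E\,\mathrm{err}_n=\tilde O\Big(\frac{\sigma}{\sqrt n}+\frac bn+\nu\,n^{-\frac{\log(1/\rho)}{\log\kappa}}\Big).$$

The factor $C$ in Theorem 1 can be traded for budget, instance by instance. To state this, let
$$g(x)=\nu\quad(x<1),\qquad g(x)=\min\{\nu,\ \sigma/\sqrt x+b/x\}\quad(x\ge1),$$
which is the Bernstein width without its logarithms. For an MDP and $c\in(0,1]$, define
$$\Gamma_c(T)=\inf\ \mathbb E\Big[\sup_\pi\sum_ed^\pi(e)\big(r(e)+c\,\rho^{h(e)}g(N(e))\big)-v^\star\Big].$$
The infimum is over all adaptive ways of running $T$ episodes, including those tailored to the MDP. A planner that certifies $v^\star$ by adding such bonuses to the edges cannot do better than $\Gamma_c(T)$ in expectation, even if its intervals are centered at the truth and it is given the transitions.

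**Theorem 3 (Comparison with the best certificate).** Take $b=\nu$. There are $a$ and $n_0$, depending only on $K,B,\rho,\gamma,c$, such that for every MDP satisfying Assumption 1 and every $n\ge n_0$,
$$\mathbb E\,\mathrm{err}_n\le2\,\Gamma_c\big(\lfloor n/\log^an\rfloor\big).$$

The proofs are in Appendices C and D.

| Algorithm | Dynamics | Access | Needs ranges | Calls for accuracy $\varepsilon$ |
|---|---|---|---|---|
| OLOP | deterministic or open loop | reset | yes | $\varepsilon^{-\max(2,d)}$ |
| PlaTγPOOS | deterministic or open loop | reset | no | $\varepsilon^{-\max(2,d)}$, or $\varepsilon^{-d}$ without noise |
| StOP | stochastic | any state | yes | $\varepsilon^{-2-d-o(1)}$ |
| TrailBlazer | stochastic | any state | yes | $\varepsilon^{-\max(2,d+o(1))}$ |
| MDP-GapE | stochastic | reset | yes | $\varepsilon^{-2-\log(BK)/\log(1/\gamma)}$ |
| **ECHIDNA** | stochastic, one or two players | reset | no | $\sigma^2/\varepsilon^2+b/\varepsilon+(\nu/\varepsilon)^d$ |

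*Table 1. Upper bounds for bounded branching and $\rho=\gamma$, up to logarithms. Here $d=\log\kappa/\log(1/\gamma)$, with each paper's own growth rate of near-optimal nodes. The MDP-GapE entry is its bound when the gaps at the root are small.*

**Comparison under the reset condition** Without any structure we have $\kappa=BK$. Theorem 2 then gives the exponent $\max(2,d)$, where the bound for MDP-GapE gives $2+d$. For rewards in $[0,1]$, the nodes counted in Definition 1 are also near-optimal in the sense of Grill et al. (2016). Our exponent is therefore at most that of TrailBlazer's finite-branching bound, which needs the range and access to arbitrary states.

**Adaptation to the noise** The parameter $\sigma$ measures the randomness of $Y+v(s')$, so transitions between states of equal value do not contribute to it. When $\sigma=0$ and $\rho^2\kappa<1$, the rate is faster than $n^{-1/2}$ even though the dynamics are random. When $B=1$ and there is no noise, we obtain the deterministic rate $n^{-\log(1/\rho)/\log\kappa}$. Theorem 1 itself assumes no form for the width, so it also applies to biased evaluations, robust estimators and infinitely many successors.

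**Games** Li et al. (2026) give fixed-budget guarantees for max-min trees of depth two, and list deeper trees and chance nodes as open directions. Theorem 1 covers both, although its budget is polynomial in the logarithm of the inverse failure probability rather than linear.

For example, consider a deterministic game with noise bounded by $b$. By Hoeffding's inequality, with probability at least $1-2n^2\exp(-\ell)$, a valid width is $b+\max|q|$ for $x<\Lambda$ and $b\sqrt{2\ell/x}$ for $x\ge\Lambda$. For each leaf $z$, let
$$x_z=\Lambda+\big\lceil2\ell(CHb)^2/\max(G(z),\varepsilon)^2\big\rceil.$$
If $m\ge\sum_zx_z$, then choosing leaves in proportion to $x_z$ shows that $\Phi(C\beta,m)\le\varepsilon$. This is a gap-dependent budget of the type that Kaufmann & Koolen (2017) obtain at fixed confidence with a known range.

**Widths cannot depend freely on the edge** Take $H=1$. Let one unknown action pay $1$ with probability $1/K$, and let all other rewards be zero. An oracle could give the other actions zero width after one call, and would reach error $o(1/K)$ with $\tilde O(K)$ calls. Now choose the good action uniformly and couple any learner's run with its run on the all-zero problem. The runs differ with probability at most $n/K^2$, so the learner finds the action with probability at most $n/K^2+1/K$. Regret $o(1/K)$ thus needs $\Omega(K^2)$ calls, and Theorem 1 cannot hold for arbitrary edge-dependent widths.

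**Limitations** The logarithmic overhead is large. In Theorems 2 and 3, its degree grows with $\log(BK)/\log(1/\rho)$, and we make no empirical claim. Theorem 3 compares ECHIDNA with certificates, not with all algorithms. Finally, Theorem 2 does not reproduce two deterministic regimes studied by Bartlett et al. (2019a): the exponential rates for $\kappa=1$, and the case in which the values decay faster than the noise.

## References

Al-Marjani, A., Tirinzoni, A., and Kaufmann, E. Active coverage for PAC reinforcement learning. *COLT*, 2023.

Bartlett, P. L., Gabillon, V., Healey, J., and Valko, M. Scale-free adaptive planning for deterministic dynamics & discounted rewards. *ICML*, 2019a. arXiv:2604.18312.

Bartlett, P. L., Gabillon, V., and Valko, M. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019b.

Bubeck, S. and Munos, R. Open loop optimistic planning. *COLT*, 2010.

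Buşoniu, L. and Munos, R. Optimistic planning for Markov decision processes. *AISTATS*, 2012.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Grill, J.-B., Valko, M., and Munos, R. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.

Hren, J.-F. and Munos, R. Optimistic planning of deterministic systems. *EWRL*, 2008.

Jamieson, K. and Talwalkar, A. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016.

Jones, D. R., Perttunen, C. D., and Stuckman, B. E. Lipschitzian optimization without the Lipschitz constant. *Journal of Optimization Theory and Applications*, 1993.

Jonsson, A., Kaufmann, E., Ménard, P., Domingues, O. D., Leurent, E., and Valko, M. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020.

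Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

Kaufmann, E. and Koolen, W. M. Monte-Carlo tree search by best arm identification. *NeurIPS*, 2017.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

Kocsis, L. and Szepesvári, C. Bandit based Monte-Carlo planning. *ECML*, 2006.

Li, Y., Nguyen, T., and Jun, K.-S. ε-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.

Szörényi, B., Kedenburg, G., and Munos, R. Optimistic planning in Markov decision processes using a generative model. *NeurIPS*, 2014.

Tirinzoni, A., Al-Marjani, A., and Kaufmann, E. Near instance-optimal PAC reinforcement learning for deterministic MDPs. *NeurIPS*, 2022.

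Wagenmaker, A. and Jamieson, K. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*, 2022.

## A Budget and computation

There are at most $\ell^3H$ batches. Each has $64\ell m$ episodes of at most $H$ calls, so the total is at most $64H^2\ell^4m\le n$.

To solve $\mathsf D(h,k,p)$, represent $\hat d^\mu$ by variables $f(e)\ge0$ on the open edges of depth at most $h$. They satisfy $\sum_af(s_0,a)=1$ and, at every other open node $s'$ of depth at most $h$ with parent edge $e$,
$$\sum_af(s',a)=\hat P(s'|e)f(e).$$
Add variables $u(e)\ge\max\{0,1-2^{1-k}mf(e)\}$ at depth $h$, with $u=0$ at smaller depths. Add variables $y(s)$, equal to zero at depth $h+1$, with
$$y(s)\ge u(e)-\theta\hat\Delta(e)+\sum_{s'\text{ open}}\hat P(s'|e)y(s')\qquad\text{for every }e=(s,a).$$
Beyond depth $h$, a policy can always play actions with $\hat\Delta=0$. By dynamic programming, the least possible $y(s_0)$ is therefore $\max_\pi[U_{h,k}(\mu,\pi)-\theta\hat L(\pi)]$. The design problem is to minimize $\theta$ under these linear constraints and $y(s_0)\le p$.

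## B Proofs of the lemmas

Let $\xi$ be the event that both of the following hold.

1. At all times, $\frac12d^\pi\le\hat d^\pi\le2d^\pi$ on the open nodes and edges, for all $\pi$.
2. In every batch, run with a policy $\mu$ in step $h$, each edge of depth $h$ that was open when the step began and has $64\ell m\,d^\mu(e)\ge8\ell$ is called at least $32\ell m\,d^\mu(e)$ times.

**Lemma 3.** $\mathbb P(\xi)\ge1-4n^3\exp(-\ell)$.

*Proof.* Attach to each edge an i.i.d. sequence of outcomes, revealed by its successive calls. At most $n$ edges are called. Given the history before the first call to the $i$-th of them, its sequence is still i.i.d.

Fix $i$ and $x\le n$. Let $X$ be the number of occurrences of a given child among the first $x$ outcomes, let $\lambda=\mathbb EX$, and let $\eta=(\log2)/H$. Call the child *bad* if $X\ge\Lambda$ and $|\log(X/\lambda)|>\eta$.

Put $\varphi(t)=t-1+\exp(-t)$. Chernoff's bound shows that $\exp(-y\varphi(\log(y/\lambda)))$ bounds $\mathbb P(X\ge y)$ for $y\ge\lambda$, and bounds $\mathbb P(X\le y)$ for $y\le\lambda$. Moreover, $\varphi(t)\ge\eta^2/3$ when $|t|\ge\eta$. Apply these bounds at $y=\max(\Lambda,\lambda\exp\eta)$ and at $y=\lambda\exp(-\eta)$. The second is needed only when it is at least $\Lambda$. The child is then bad with probability at most $2\exp(-\Lambda\eta^2/3)\le2\exp(-\ell)$.

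At most $x$ children have $\lambda\ge1$. For each of the others,
$$\mathbb P(X\ge\Lambda)\le\lambda^\Lambda/\Lambda!\le\lambda\exp(-\ell),$$
and their values of $\lambda$ sum to at most $x$. A union bound over children, $i$ and $x$ shows that no child is ever bad, with probability at least $1-3n^3\exp(-\ell)$. In that case, on the open tree, $\hat d^\pi$ equals $d^\pi$ times a product of at most $H$ factors in $[2^{-1/H},2^{1/H}]$. This gives item 1.

For item 2, condition on the past of the batch. Each count is binomial, and falls below half its mean with probability at most $\exp(-\ell)$. The number of edges concerned is at most the number of episodes in the batch, and there are at most $n$ episodes in all. ∎

### Proof of Lemma 1

**Step 1) Propagating the errors.** On the open tree, define $w=0$ at depth $H$ and
$$w(e)=\beta_{h(e)}(N(e))+\sum_{s'\text{ open}}\hat P(s'|e)w(s'),\qquad w(s)=\max_a\,[w(s,a)-\Delta(s,a)].$$
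These numbers are nonnegative, because every node has an optimal action. We claim that $|\hat q-q|\le w$ on open edges and $|\hat v-v|\le w$ on open nodes.

We use backward induction. For edges, the claim follows from validity and the identity
$$\hat q(e)-q(e)=\zeta(e)+\sum_{s'\text{ open}}\hat P(s'|e)\big(\hat v(s')-v(s')\big).$$
At a Max node,
$$\hat v(s)-v(s)=\max_a[\hat q(s,a)-q(s,a)-\Delta(s,a)]\le w(s).$$
For an optimal action $a^\star$, we also have $v(s)-\hat v(s)\le w(s,a^\star)\le w(s)$. Min nodes are symmetric. This proves the claim, and hence $|\hat\Delta(e)-\Delta(e)|\le w(s)+w(e)$ for every open $e=(s,a)$.

**Step 2) Averaging along a policy.** Fix $\pi$ and a depth $t$. Define $\pi'$ to follow $\pi$ at open nodes of depth less than $t$, to play a maximizer in the definition of $w(s)$ at the other open nodes, and to play optimally at nodes that are not open. Let $L'$ be the part of $L(\pi')$ that comes from depths at least $t$. Only open edges contribute to $L(\pi')$, and $L(\pi')\le L(\pi)+L'$.

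Unrolling the recursion for $w$ and using item 1 of $\xi$, both
$$\sum_{s\text{ open, of depth }t}\hat d^\pi(s)w(s)\qquad\text{and}\qquad\sum_{e\text{ open},\ h(e)=t-1}\hat d^\pi(e)w(e)$$
are at most $2S(\pi')-L'/2$. Since $w\ge0$, the same sums with $d^\pi$ in place of $\hat d^\pi$ are at most
$$4S(\pi')-L'\le\frac{W+L(\pi)+L'}{8H}-L'\le\frac{W+L(\pi)}{8H}.\tag{2}$$
Adding the $H$ sums over nodes and the $H$ sums over edges gives
$$\sum_{e\text{ open}}d^\pi(e)\,|\hat\Delta(e)-\Delta(e)|\le\frac{W+L(\pi)}4.\tag{3}$$

**Step 3) Conclusion.** By (3) and item 1 of $\xi$, we have $\hat L\le2L+(W+L)/2$, which gives (a). Under the hypothesis of (b), we have $L\le2\hat L+(W+L)/4$, which gives (b).

For (c), take $t=0$ and an optimal $\pi$ in (2). This gives $|\hat v(s_0)-v^\star|\le W$.

Next, let $\pi$ agree with $\hat\pi$ at the Max nodes. The open Max edges that it uses have $\hat\Delta=0$, so (3) bounds their contribution to $L_{\max}(\pi)$. An edge that is not open has $N(e)=0$, and so $\Delta(e)\le2\beta_{h(e)}(N(e))$. Therefore
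$$L_{\max}(\pi)\le\frac{W+L(\pi)}4+2S(\pi)\le\frac{W+L(\pi)}2 .$$
This rearranges to $L_{\max}(\pi)-L_{\min}(\pi)\le W$, and (1) gives $V^\pi\ge v^\star-W$. The argument for Min is symmetric. ∎

### Proof of Lemma 2

Since $\varepsilon>\Phi(C\beta,m)\ge0$, there is a policy $\mu^\star$ such that
$$C\sum_ed^\pi(e)\,\beta_{h(e)}\big(m\,d^{\mu^\star}(e)\big)\le L(\pi)+\varepsilon\qquad\text{for all }\pi.\tag{4}$$
The potential never increases, so Lemma 1 holds throughout the sweep with the initial value $W$. In Steps 1 to 3 we fix a depth $h$, and all estimates and open sets refer to the beginning of step $h$.

**Step 1) The oracle gives a feasible design.** Fix $k$ and let $\lambda_k=\beta_h(2^k-1)$. If $u_k^{\mu^\star}(e)>0$, then $m\,d^{\mu^\star}(e)\le2m\,\hat d^{\mu^\star}(e)<2^k$, and so $\beta_h(m\,d^{\mu^\star}(e))\ge\lambda_k$.

Both $U_{h,k}$ and $\hat L$ depend on $\pi$ only through the open nodes, so we may take $\pi$ optimal elsewhere. Item 1 of $\xi$, (4) and Lemma 1(b) then give
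$$\lambda_kU_{h,k}(\mu^\star,\pi)\le\frac{2(L(\pi)+\varepsilon)}C\le\frac{2(W+\varepsilon)+6\hat L(\pi)}C .\tag{5}$$

**Step 2) One computed design is nearly as good.** We claim that one of the designs computed for $(h,k)$, which we call $\mu_k$, satisfies
$$\lambda_kU_{h,k}(\mu_k,\pi)\le\frac{18(L(\pi)+W+\varepsilon)}C+2^{1-\ell}\beta_0(0)\qquad\text{for all }\pi.\tag{6}$$
Since $U_{h,k}\le1$, the problem with $p=1$ is always feasible. Its solution satisfies (6) if $\lambda_k\le2(W+\varepsilon)/C$.

Otherwise, let $p^\star=2(W+\varepsilon)/(C\lambda_k)<1$, and let $p$ be the smallest grid value that is at least $p^\star$. Then $p\le2p^\star+2^{1-\ell}$. By (5), the policy $\mu^\star$ with $\theta=6/(C\lambda_k)$ is feasible for $\mathsf D(h,k,p)$. The computed solution has no larger $\theta$, so
$$\lambda_kU_{h,k}(\mu_k,\pi)\le\frac{4(W+\varepsilon)+6\hat L(\pi)}C+2^{1-\ell}\lambda_k .$$
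Lemma 1(a) now gives (6).

**Step 3) The widths after step $h$.** Let $e$ be an open edge of depth $h$, and let $N^+(e)$ be its count at the end of the step. If $u_k^{\mu_k}(e)\le1/2$, then $m\,\hat d^{\mu_k}(e)\ge2^{k-2}$, and hence $m\,d^{\mu_k}(e)\ge2^{k-3}$. Item 2 of $\xi$ then gives $N^+(e)\ge2^{k+1}$.

Choose $k\le\ell-1$ such that $2^k\le N^+(e)+1<2^{k+1}$. For this $k$, we have $u_k^{\mu_k}(e)>1/2$ and $\beta_h(N^+(e))\le\lambda_k$. Consequently,
$$\beta_h(N^+(e))\le2\sum_{k<\ell}\lambda_ku_k^{\mu_k}(e).$$
Multiply by $d^\pi(e)\le2\hat d^\pi(e)$, sum over $e$, and use (6):
$$\sum_{e\text{ open},\ h(e)=h}d^\pi(e)\beta_h(N^+(e))\le A(\pi):=\frac{72\ell\,(L(\pi)+W+\varepsilon)}C+8\ell\,2^{-\ell}\beta_0(0).\tag{7}$$

**Step 4) The widths after the sweep.** Keep the run fixed and draw a trajectory $(s_h,e_h)_{h<H}$ from $\pi$. Let $\tau\ge1$ be the first depth $t<H$ such that $s_t$ was not open at the beginning of step $t$, with $\tau=H$ if there is none.

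By (7) and monotonicity, the edges of depth less than $\tau$ contribute at most $HA(\pi)$ to the final value of $S(\pi)$. The remaining edges contribute at most $(H-1)\,\mathbb E\beta_\tau(0)$. For $h+1<H$, the second validity condition at the end of step $h$, together with (7), gives
$$\mathbb P(\tau=h+1)\,\beta_{h+1}(0)\le A(\pi).$$
Since $\beta_H=0$, it follows that $\mathbb E\beta_\tau(0)\le HA(\pi)$, and so $S(\pi)\le H^2A(\pi)$ at the end of the sweep. Finally, $32\cdot72\,H^3\ell\le C/2$, and therefore
$$32H\,S(\pi)-L(\pi)\le\tfrac12(W+\varepsilon)+256H^3\ell\,2^{-\ell}\beta_0(0).$$
Taking the supremum over $\pi$ completes the proof. ∎

## C Proof of Theorem 1

Work on $\xi$, and fix a valid width and $\varepsilon>\Phi(C\beta,m)$. The initial potential is at most $32H^2\beta_0(0)$. After $\ell$ applications of Lemma 2, it is at most
$$\varepsilon+(32H^2+512H^3\ell)\,2^{-\ell}\beta_0(0)\le\varepsilon+C\,2^{-\ell}\beta_0(0).$$
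Apply Lemma 1(c), let $\varepsilon$ decrease to $\Phi(C\beta,m)$, and use Lemma 3. The observed rewards and the estimator $\hat r$ entered the argument only through Definition 3, which proves the last sentence of the theorem. ∎

## D Proof of Theorem 2 and Theorem 3

Throughout, $n$ is large enough in terms of the constants named in the statements. The quantities $\ell,H,\Lambda,C$ and $n/m$ are polylogarithmic in $n$.

**Step 1) Truncation.** Under Assumption 1, every return from depth $h$ onward has absolute value at most $\nu\rho^h$. Cut the tree at depth $H$, and replace $r(e)$ by $q(e)$ at depth $H-1$. This preserves $q$, $v$ and $\Delta$ at all depths less than $H$, and changes the return of any policy by at most $2\nu\rho^H$. We apply Theorem 1 to the truncated tree. Its last sentence allows for the bias of the rewards at depth $H-1$.

**Step 2) A valid width.** Let $x_0=2B\Lambda$. We claim that, with probability at least $1-(B+2)n^2\exp(-\ell)$, the following width is valid:
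$$\beta_h(x)=2\rho^hg(x/x_0)+\nu\rho^H,\qquad x=0,1,\dots$$
We always have $|\zeta(e)|\le2\nu\rho^h$ and $\omega(e)\le1$, which settles the counts $x<x_0$. For $x\ge x_0$, we take a union bound over called edges and counts, as in Lemma 3.

With $v$ the value in the infinite tree, the variable $Y+v(s')-q(e)$ is centered and bounded by $2b\rho^h$. By Bernstein's inequality, its empirical mean has absolute value at most
$$\rho^h\big(\sigma\sqrt{2\ell/x}+2b\ell/x\big),$$
except with probability $2\exp(-\ell)$. At depth $H-1$, the error $\zeta(e)$ differs from this mean by at most $\nu\rho^H$. At smaller depths, it differs by at most $\nu\rho^h$ times the empirical mass of the unopened children.

If $B=1$, the only child is open, so this mass and $\omega(e)$ both vanish. Otherwise $b=\nu$, and the empirical mass is at most $B\Lambda/x$. Moreover, a child of probability greater than $2\Lambda/x$ remains unopened with probability at most $\exp(-\Lambda/4)\le\exp(-\ell)$. Outside these events, $\omega(e)\le x_0/x$.

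In both cases $\nu\,\omega(e)\le g(x/x_0)$, which gives the second validity condition. The first follows from $x_0\ge2\ell+B\Lambda$.

Now define
$$\Psi(\lambda,x)=\inf_\mu\sup_\pi\Big[\lambda\sum_{h<H}\rho^h\,\mathbb E^\pi g\big(x\,d^\mu(e_h)\big)-L(\pi)\Big],\qquad m_1=\frac m{2x_0}.$$
For real $x\ge0$, we have $g(\lfloor x\rfloor/x_0)\le g(x/(2x_0))$. Also, $\mathrm{err}_n\le2\nu$ always, and $\rho^H\le\exp(-\ell)$. Theorem 1 therefore gives
$$\mathbb E\,\mathrm{err}_n\le\Psi(2C,m_1)+\nu\delta_n,\tag{8}$$
where $\delta_n$ depends only on $n,B,\gamma$ and decays faster than every power of $n$.

**Step 3) Proof of Theorem 2.** Let $j$ be the least integer with $\rho^{-j}\ge C/(1-\rho)$. Let $E_h$ be the set of edges leaving the nodes of depth $h$ with $G(s)\le3\nu\rho^{h-j}$. For $h\ge j$, each such node descends from a node of depth $h-j$ counted in Definition 1. Hence, for all $h$,
$$|E_h|\le Q\kappa^h,\qquad Q=c_0K(BK)^j,$$
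and $Q$ is polylogarithmic in $n$.

Suppose that a trajectory first has $e_h\notin E_h$ at depth $h$. Its remaining bonuses in $\Psi(2C,m_1)$ sum to at most $2C\nu\rho^h/(1-\rho)<G(s_h)$, so its gaps cancel them. For every $\mu$, it follows that
$$\Psi(2C,m_1)\le2C\sup_\pi\sum_{h<H}\rho^h\sum_{e\in E_h}d^\pi(e)\,g\big(m_1d^\mu(e)\big).\tag{9}$$

Following the argument of Kiefer & Wolfowitz (1960), let $\mu_h$ maximize $\sum_{e\in E_h}\log d^{\mu}(e)$. The derivative toward any $d^\pi$ is nonpositive, so $\sum_{e\in E_h}d^\pi(e)/d^{\mu_h}(e)\le|E_h|$. Let $\mu$ be the uniform mixture of $\mu_0,\dots,\mu_{H-1}$, and put $n'=m_1/(HQ)$. Then
$$\sum_{e\in E_h}\frac{d^\pi(e)}{m_1d^\mu(e)}\le\frac{\kappa^h}{n'}\qquad\text{for all }\pi.\tag{10}$$

Let $\alpha=\log(1/\rho)/\log\kappa$. If $\kappa^h>n'$, the term of depth $h$ in (9) is at most $\nu\rho^h\le\nu n'^{-\alpha}$.

If $\kappa^h\le n'$, we use the bound $g(x)\le\sigma/\sqrt x+b/x$ on $E_h$. When $b=\nu$, it holds for all $x>0$. When $B=1$, it applies because (10), with a policy that goes straight to $e$, gives $m_1d^\mu(e)\ge1$. By Cauchy–Schwarz and (10), the term of depth $h$ is at most
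$$\sigma\rho^h\sqrt{\kappa^h/n'}+b\rho^h\kappa^h/n'\ \le\ \frac\sigma{\sqrt{n'}}+\frac b{n'}+2\nu n'^{-\alpha}.$$
The inequality holds because each summand on the left is monotone in $h$, and so is largest at an endpoint of $[0,\log n'/\log\kappa]$. Sum over $h$ and use (8). Since $n/n'$ is polylogarithmic, Theorem 2 follows. ∎

**Step 4) Every certificate is at least an oracle error.** From now on the problem is an MDP and $b=\nu$. Consider any adaptive way of running $T\ge1$ episodes, and let $N(s)$ be the number of visits to $s$. For a child $s'$ of $e$,
$$\mathbb EN(s')=P(s'|e)\,\mathbb EN(e),\qquad \sum_aN(s',a)\le N(s').$$
Define $\mu(a|s)$ proportional to $\mathbb EN(s,a)$, arbitrarily if these all vanish. By induction on the depth, $\mathbb EN(e)\le Td^\mu(e)$. Markov's inequality then gives $\mathbb Eg(N(e))\ge\frac12g(2Td^\mu(e))$.

In the definition of $\Gamma_c$, move the supremum outside the expectation, restrict it to policies that are optimal from depth $H$ onward, and drop the bonuses at those depths. Using (1), we obtain
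$$\Gamma_c(T)\ge\Psi(c/2,\,2T).\tag{11}$$
The first edge of an optimal policy alone gives
$$\Gamma_c(T)\ge c\,g(T)\ge c\nu/T.\tag{12}$$

**Step 5) Trading the factor $C$ for budget.** Let $j\ge1$ now be the least integer with $\rho^j\le c/(8C)$, and put $z=(16jC/c)^2$. We claim that
$$\Psi(2C,m_1)\le\Psi(c/2,x)\qquad\text{whenever }x\ge1\text{ and }m_1\ge H(BK)^jzx.\tag{13}$$

Given $\mu$, let $\mu'$ draw $t$ uniformly from $\{0,\dots,H-1\}$, follow $\mu$ at depths less than $t$, and act uniformly afterward. Fix $\pi$ and write
$$F_h=\mathbb E^\pi g\big(x\,d^\mu(e_h)\big),\qquad F'_h=\mathbb E^\pi g\big(m_1d^{\mu'}(e_h)\big).$$
For $h\ge j$, the choice $t=h-j+1$ gives
$$d^{\mu'}(e_h)\ge\frac{d^\mu(e_{h-j})}{HK^j}\prod_{i=h-j+1}^hP(s_i|e_{i-1}).$$
Each factor $1/P(s_i|e_{i-1})$ has conditional mean at most $B$. Therefore
$$\mathbb E^\pi\Big[\frac1{m_1d^{\mu'}(e_h)}\ \Big|\ e_{h-j}\Big]\le\frac1{x\,d^\mu(e_{h-j})}.$$
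The function $y\mapsto g(1/y)=\min\{\nu,\sigma\sqrt y+\nu y\}$ is concave and nondecreasing, so Jensen's inequality gives $F'_h\le F_{h-j}$. Edges with $d^\mu(e_{h-j})=0$ are covered by the bound $g\le\nu=g(0)$.

For $h<j$, the same argument with $t=0$ gives $F'_h\le g(zx)$. Since $x\ge1$ and $\sigma\le\nu$, we have $\sigma/\sqrt x+\nu/x\le2g(x)$, and hence
$$g(zx)\le\frac{2g(x)}{\sqrt z}\le\frac{2F_0}{\sqrt z}.$$
Combining the two cases,
$$\sum_{h<H}\rho^hF'_h\le\Big(\rho^j+\frac{2j}{\sqrt z}\Big)\sum_{h<H}\rho^hF_h\le\frac c{4C}\sum_{h<H}\rho^hF_h .$$
This holds for every $\pi$, which proves (13).

**Step 6) Proof of Theorem 3.** The quantities $H(BK)^jz$ and $n/m_1$ are polylogarithmic in $n$. For a large enough $a$, the choice $T=\lfloor n/\log^an\rfloor$ and $x=2T$ therefore meets the conditions of (13). By (8), (13) and (11),
$$\mathbb E\,\mathrm{err}_n\le\Gamma_c(T)+\nu\delta_n .$$
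By (12), the last term is at most $\Gamma_c(T)$ for all $n\ge n_0$. ∎
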